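# How Many Actions Must Be Recorded to Learn a Predictive State Representation?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that learns a model for planning usually needs to know which actions produced its observations. Yet the spectral algorithm of Boots, Siddiqi and Gordon, as run in their robot experiment, reads only one of the seven actions in each trajectory. We ask how many actions per trajectory must be recorded to learn an arbitrary Predictive State Representation (PSR) of rank $n$, with finite action and observation sets, from independent trajectories.

The answer depends on the exploration policy. If actions are drawn independently from one given distribution of full support, exactly $2n-1$ are needed, however long the trajectories are. If actions are independent and their probabilities repeat with period $q$, then $\Theta(n/q+\log n)$ are necessary and sufficient to learn each system under almost every choice of probabilities. For $q\ge n$ this number is $2\log_2 n+O(1)$. When the probabilities at each step are independently perturbed, we also prove a finite-sample bound for a spectral algorithm that reads $2\lfloor\log_2n\rfloor+1$ actions. The bound needs no conditioning assumption. It is exponential in the number of actions whose effect is reconstructed, and we show that such a dependence is unavoidable.

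## 1. INTRODUCTION

Learning to plan in a partially observable environment starts from a log of what an agent saw and what it did. These two records can have very different costs. Video is plentiful, while the actions behind it often have to be supplied by an annotator. It is therefore natural to ask how much of the action record is needed.

*Predictive State Representations (PSRs)* [14], like *Observable Operator Models* [11], describe a system by matrices whose products give the probabilities of observation sequences. They include *Partially Observable Markov Decision Processes (POMDPs)*. Building on spectral methods for hidden Markov models [10], Boots, Siddiqi and Gordon [5] learn a *Transformed PSR (TPSR)* from joint statistics of past features, one action-observation pair, and future features, and then plan in it.

Our question comes from a detail of their experiment [5, Section 5.2]. Each trajectory has seven uniformly random actions, but the past and future features are kernels on observations alone. As described there, the estimator reads only the fourth action. Their consistency proof covers such features provided that they preserve the rank of the system. Without that proviso, the standard guarantee for rank $n$ uses $2n-1$ consecutive recorded actions.

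Several lines of work address missing actions. Baker et al. [3] and Zheng et al. [18] use fully labeled trajectories to impute the actions in unlabeled ones. Misra et al. [15] show that, with exogenous noise, learning a representation from video can be exponentially harder than learning it from labeled data. Closest in aim, Schur [16] identifies latent actions from sufficiently diverse demonstrators when the observations are Markov. In a Markov system, one recorded action already reveals a complete transition. With hidden state, an observation can depend jointly on many earlier actions. To our knowledge, the number that must be recorded *together* has not been studied.

We determine this number exactly for exploration with a fixed action distribution, up to a constant factor for generic periodic exploration, and up to an additive four once the period reaches $n$. Uniform exploration permits no saving in the worst case. An arbitrarily small random variation of the action probabilities over time reduces the requirement from $2n-1$ to about $2\log_2 n$.

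The logarithm has a known algebraic source, *rank concentration*. After a generic shift, the coefficients of a polynomial with values in an $n$-dimensional space are spanned by those involving $O(\log n)$ variables [1, 8, 9]. That statement is exact and gives no control over estimation error. We prove a quantitative version, in which a coefficient of order $m$ is recovered with error amplification of the form $\mathrm{poly}^{\,m}$. Kalai and Teng [12] proved a related estimate for a single polynomial, whereas ours is uniform over a subspace. Other smoothed bounds, such as [4], treat tensor lifts of constant order.

## 2. PREDICTIVE STATE REPRESENTATIONS WITH MISSING ACTIONS

Let $A$ and $O$ be finite sets of actions and observations, each containing the symbols $0$ and $1$. A *word* is a sequence $w=a_1o_1\ldots a_to_t$. A system assigns to it the probability $f(w)=f(a,o)$ of seeing its observations when its actions are executed. The system has *rank at most $n$* if there are $n\times n$ matrices $M_{ao}$ and vectors $m_1,m_\infty$ with

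$$f(w)=m_\infty^{\mathsf T}M_wm_1,\qquad M_w=M_{a_to_t}\cdots M_{a_1o_1}.\tag{1}$$

A POMDP with $n$ states is the special case $[M_{ao}]_{s',s}=\Pr[s',o\mid s,a]$.

A *schedule* is a sequence $p=(p_1,p_2,\ldots)$ of distributions on $A$ with full support. The actions $a_t\sim p_t$ are drawn independently. The learner knows $n$ and $p$ and receives independent trajectories from the initial state. It sees all observations and may request up to $K$ actions, called *labels*, from each trajectory. Given labels at a set of times $V$, the observations have distribution

$$f_p(o\mid a_V)=\mathbb E_{a\sim p}[f(a,o)\mid a_V].\tag{2}$$

This is Equation 1 with $M_{a_to_t}$ replaced by $\sum_ap_t(a)M_{ao_t}$ at each $t\notin V$. We call a word on a specified interval of times *masked* if its unlabeled actions are averaged in this way.

A learner is *consistent* if its estimate of each $f(w)$ converges in probability to the truth. Our algorithms choose $V$ in advance. Our lower bounds allow trajectories of any length, and labels chosen after seeing the observations and earlier labels.

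**Theorem 1.** *Fix a constant schedule $p_1=p_2=\cdots$. The least $K$ for which some learner is consistent on all systems of rank at most $n$ is exactly $2n-1$.*

Now let $\kappa(n,q)$ be the least $K$ for which some learner has the following property: for every system of rank at most $n$, it is consistent under Lebesgue-almost every schedule of period $q$. The exceptional schedules may depend on the system.

**Theorem 2.** *For all $n\ge2$ and $q\ge1$,*

$$\max\left\{\left\lfloor\frac n{4q+2}\right\rfloor,\ 2\lfloor\log_2n\rfloor-3\right\}\le\kappa(n,q)\le\frac{3n}q+2\log_2n+1.$$

*If $q\ge n$, then $\kappa(n,q)\le2\lfloor\log_2n\rfloor+1$.*

The upper bounds are proved in Section 3. The lower bounds, proved in Section 5, already hold for POMDPs with $n$ states.

### 2.1 Features with Few Labels

We first show that features with few labels preserve rank in a stable way. Let $F$ map action sequences of length $L$ to matrices with $n$ columns, and put $F(p)=\mathbb E_{a\sim p}F(a)$. This is a polynomial in the *free coordinates* $p_t(b)$, $b\ne0$, and it is affine in each $p_t$.

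A *pattern* $\alpha$ is a set of free coordinates $(t,b)$ with distinct times, and $\partial_\alpha$ is the corresponding mixed derivative. Differentiating in $p_t(b)$ takes the difference between conditioning on $a_t=b$ and conditioning on $a_t=0$. So $\partial_\alpha F(p)$ is a signed sum of conditional means with $|\alpha|$ labels.

A random schedule is *$\delta$-smooth* if its free coordinates are independent, each is uniform on an interval of length $\delta$, and every action always has probability at least $\delta$. Matrix norms are operator norms unless stated otherwise.

**Lemma 3.** *Let $k=\lfloor\log_2n\rfloor$, and let $J(p)$ stack the matrices $\partial_\alpha F(p)$ with $|\alpha|\le k$. Let $p$ be $\delta$-smooth and $0<\beta<1$. With probability at least $1-\beta$, every pattern $\alpha$ has a matrix $C_\alpha$ with*

$$\partial_\alpha F(p)=C_\alpha J(p),\qquad\|C_\alpha\|\le\tau^{-|\alpha|},\qquad\tau=\frac{\delta\beta}{1296\,|A|\,n^4L^5}.\tag{3}$$

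*Moreover, for almost every schedule, the rows of all the $F(a)$ lie in the row space of $J(p)$.*

The last sentence is the known rank concentration, and the norm bound is the new part. A maximal minor of $J$ can have degree of order $nL$, so estimating that minor directly would put $n$ in the exponent. Instead we follow a badly determined direction as $p$ moves, and differentiate it to obtain more than $n$ independent vectors. Differentiation in the base point is an idea from algebraic geometry [7]. We combine it with the principle, used by Kane [13] for Gaussian inputs, that a polynomial is rarely much smaller than its derivative.

*Proof.* The case $k\ge L$ is immediate, so assume $k+1\le L$.

*Step 1: one variable.* Let $Q$ be a polynomial of degree at most $D=2n$ with values in a normed space, and let $x$ be uniform on an interval of length $\delta$. We claim that, for every $\Lambda>0$,

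$$\Pr\big[\|Q'(x)\|>\Lambda\|Q(x)\|\big]\le\frac{72n^4}{\delta\Lambda}.\tag{4}$$

The coefficients of $Q$ span a space of dimension at most $D+1$. By Auerbach's lemma, this space has a basis of unit vectors $e_i$ whose coordinate functionals have norm one. Write $Q=\sum_ig_ie_i$ and $r=D(D+1)/\Lambda$.

The nonzero $g_i$ have at most $D(D+1)$ complex roots in all. The probability that $x$ is within $r$ of one of them is at most $2rD(D+1)/\delta\le72n^4/(\delta\Lambda)$. Otherwise $|g_i'(x)|\le(D/r)|g_i(x)|\le(D/r)\|Q(x)\|$. Summing over $i$ proves Equation 4.

*Step 2: a moving direction.* Let $U(p)$ be any polynomial matrix of degree at most $2n-1$ in each coordinate, and put $\Gamma_\alpha=(\partial_\alpha F)U$. We claim that, with probability at least $1-\beta$,

$$\tau^{|\alpha|}\|\Gamma_\alpha(p)\|\le\max_{|\gamma|\le k}\|\Gamma_\gamma(p)\|\quad\text{for every pattern }\alpha.\tag{5}$$

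Let $N_{m,j}(p)$ be the largest norm of a $j$th-order partial derivative of any $\Gamma_\alpha$ with $|\alpha|=m$. It is the norm of a tuple of polynomials of degree at most $2n$ in each coordinate. Apply Equation 4 to this tuple in each coordinate, with the others fixed, for all $m\le L$ and $j\le k$. There are at most $2|A|L^3$ applications. Taking $\Lambda=144|A|n^4L^3/(\delta\beta)$, we obtain with probability at least $1-\beta$

$$N_{m,j}(p)\le\Lambda^jN_{m,0}(p)\qquad(m\le L,\ j\le k+1).\tag{6}$$

Fix such a $p$. Put $\eta=1/(3L)$, so that $\tau=\eta^2/\Lambda$.

Choose $\alpha$ to maximize $\tau^{|\alpha|}\|\Gamma_\alpha(p)\|$. If Equation 5 fails, then $|\alpha|>k$ and $\mu=\|\Gamma_\alpha(p)\|>0$. Take unit vectors $y,z$ with $y^{\mathsf T}\Gamma_\alpha(p)z=\mu$, and take $\alpha_0\subseteq\alpha$ of size $k+1$. Define a matrix indexed by subsets $I',I\subseteq\alpha_0$:

$$Z_{I',I}=\big(y^{\mathsf T}\partial_{\alpha\setminus I'}F(p)\big)\big(\partial_IU(p)\,z\big).\tag{7a}$$

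Its rank is at most $n<2^{k+1}$. We will show that it is nevertheless invertible.

For any polynomial matrix $G$, the product rule gives

$$G\,\partial_IU=\sum_{W\subseteq I}(-1)^{|W|}\partial_{I\setminus W}\big[(\partial_WG)U\big].$$

For $G=\partial_{\alpha\setminus I'}F$ we have $\partial_WG=0$ unless $W\subseteq I'$, because $F$ is affine in each coordinate. Hence

$$Z_{I',I}=\sum_{W\subseteq I\cap I'}(-1)^{|W|}\,y^{\mathsf T}\big(\partial_{I\setminus W}\Gamma_{\alpha\setminus(I'\setminus W)}\big)(p)\,z.\tag{7b}$$

By Equation 6 and the choice of $\alpha$, each term has absolute value at most $\Lambda^{|I\setminus W|}\tau^{|I'\setminus W|}\mu$. Multiply entry $(I',I)$ by $(\Lambda/\eta)^{|I'|-|I|}$, which preserves rank. The bound on each term becomes $\eta^{|I\setminus W|+|I'\setminus W|}\mu$.

In row $I'$, the term with $I=W=I'$ lies on the diagonal and equals $\pm\mu$. Every term in the row is determined by the pair $(I\setminus W,\,I'\setminus W)$. The absolute values of the other terms therefore sum to at most

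$$\big((1+\eta)^{2(k+1)}-1\big)\mu\le(e^{2/3}-1)\mu<\mu.$$

The rescaled matrix is strictly diagonally dominant, hence invertible. This contradiction proves Equation 5.

*Step 3: choosing the direction.* Restrict $F$ to the orthogonal complement of the common kernel of the $F(a)$. We may assume that this complement is nonzero. Step 2 still applies, since it only needs at most $n$ columns.

Suppose that $\Delta=\det(J^{\mathsf T}J)$ vanishes identically. Cramer's rule then gives a nonzero polynomial vector $U$ with $JU=0$, of degree less than $n$ in each coordinate. By Equation 5, all the $\Gamma_\alpha(p)$ vanish on a set of positive measure. On that set Taylor's formula gives $F(a)U(p)=0$ for all $a$, so $U(p)=0$. This is impossible for a nonzero polynomial. Thus $\Delta\ne0$ almost everywhere, which proves the last sentence of the lemma.

Finally take $U=\operatorname{adj}(J^{\mathsf T}J)J^{\mathsf T}$. It has degree at most $2n-1$ in each coordinate and equals $\Delta J^\dagger$ almost everywhere. For $|\gamma|\le k$, the matrix $\Gamma_\gamma$ consists of rows of $\Delta JJ^\dagger$, so its norm is at most $|\Delta|$. Equation 5 now gives Equation 3 with $C_\alpha=(\partial_\alpha F)J^\dagger$. ∎

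## 3. LEARNING TPSRS FROM FEW LABELS

Under a varying schedule, the meaning of a masked test depends on when it starts. Histories of different lengths therefore cannot simply be pooled. We instead recover $f$ one word length at a time. Define

$$X_i=\operatorname{span}\{M_wm_1:|w|\le i\},\qquad Y_j=\operatorname{span}\{m_\infty^{\mathsf T}M_w:|w|\le j\},$$

with $X_{-1}=Y_{-1}=0$. Each chain starts at dimension one and stops growing forever once it stalls, so both are constant from index $n-1$ on.

Call $k$ *sufficient* for a system and a schedule if the following hold for all $i,j\ge0$:

- $X_i$ is spanned by $X_{i-1}$ and the vectors of masked histories on times $1,\ldots,i$ with at most $k$ labels.
- $Y_j$ is spanned by $Y_{j-1}$ and the covectors of masked tests on times $i+1,\ldots,i+j$ with at most $k$ labels.

Suppose that $k$ is sufficient and that $f$ is known on words shorter than $\ell$. For $0\le i\le\ell$, let $S_i$ have a column $M_wm_1$ for each word shorter than $i$ and each masked history of length $i$ as above. Let $R_i$ have a row $m_\infty^{\mathsf T}M_w$ for each word shorter than $\ell-i$ and each masked test on times $i+1,\ldots,\ell$ as above. For $i<\ell$ define

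$$P_i=R_iS_i,\qquad P_{i,ao}=R_{i+1}M_{ao}S_i,\qquad B_{i,ao}=P_{i,ao}P_i^\dagger.\tag{8}$$

These matrices are observable. An entry of total length less than $\ell$ is a known average of known values. An entry of length $\ell$ is a probability of the form in Equation 2, with at most $2k+1$ labels.

The rows of $R_{i+1}M_{ao}$ lie in $Y_{\ell-i}$, which is the row space of $R_i$. So $R_{i+1}M_{ao}=CR_i$ for some $C$, and

$$B_{i,ao}R_iS_i=CP_iP_i^\dagger P_i=CP_i=R_{i+1}M_{ao}S_i.\tag{9}$$

Since the columns of $S_i$ span $X_i$, we have $B_{i,ao}R_ix=R_{i+1}M_{ao}x$ for every $x\in X_i$. Starting from $P_0=R_0m_1$ and ending with $R_\ell=m_\infty^{\mathsf T}$, we obtain

$$f(a_1o_1\ldots a_\ell o_\ell)=B_{\ell-1,a_\ell o_\ell}\cdots B_{0,a_1o_1}P_0.\tag{10}$$

The resulting algorithm is as follows.

1. Collect $N$ trajectories of length $2n-1$, divided evenly among the label sets of size at most $2k+1$. Estimate Equation 2 by frequencies.
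2. For $\ell=1,\ldots,2n-1$, estimate $f$ on words of length $\ell$ by Equations 8 and 10.
3. Form $P=RS$ and $P_{ao}=RM_{ao}S$, where $R$ and $S$ list all words shorter than $n$. Output the operators $B_{ao}=P_{ao}P^\dagger$. The initial state is the column of $P$ for the empty history, and probabilities are read from the coordinate of the empty test.

Step 3 is the construction of [5] before projection onto singular vectors. It is correct by the calculation in Equation 9, because $X_{n-1}=X_n$ and $Y_{n-1}=Y_n$.

Before each pseudo-inversion we discard singular values below $N^{-1/4}$. If a matrix has error $O(N^{-1/2})$ in probability, this recovers its rank with probability tending to one. The pseudo-inverse is locally Lipschitz at fixed rank, so by induction every estimate has error $O(N^{-1/2})$ in probability. Thus *the algorithm is consistent with $2k+1$ labels whenever $k$ is sufficient.*

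Labeling all $2n-1$ actions and applying step 3 directly proves the upper bound in Theorem 1.

### 3.1 Learning under Periodic Schedules

Here we show that $k=\lfloor\log_2n+3n/(2q)\rfloor$ is sufficient for almost every schedule of period $q$. Lemma 3 applies only to blocks of at most $q$ steps, since longer blocks repeat coordinates. Multiplying concentrated blocks is familiar from identity testing [1], but used directly it costs order $\log n$ labels per block. We avoid this cost by passing to quotients whose dimensions *sum* to at most $n$.

Let $d_j=\dim(X_j/X_{j-1})$, so that $d_0=1$ and $\sum_jd_j\le n$. Each $M_{ao}$ induces maps $X_j/X_{j-1}\to X_{j+1}/X_j$, and these do not depend on the schedule. Fix $i\ge1$ with $d_i>0$, since otherwise there is nothing to prove. Then $i<n$ and $d_0,\ldots,d_i\ge1$.

Choose a residue class modulo $q$ on which the $d_j$ sum to at most $n/q$. Cut the interval $[0,i]$ at its endpoints and at the interior members of this class. Consecutive cuts $j<j'$ are at most $q$ apart.

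Fix the observations. The product of the induced maps from $j$ to $j'$ is a function of that block's actions, with $d_jd_{j'}$ entries. Regard these entries as a single row and apply the last sentence of Lemma 3. For almost every schedule, each value of the product is a linear combination of masked products with at most $\log_2(d_jd_{j'})$ labels.

Multiply these expressions across the blocks. Modulo $X_{i-1}$, every history of length $i$ is then a combination of masked histories whose number of labels is at most

$$\log_2d_i+2\sum_{\text{interior cuts }j}\log_2d_j\le\log_2n+\frac{3n}{2q}.\tag{11}$$

Here we used $2\log_2d\le3d/2$. If $q\ge n$, we can use a single block, and $\lfloor\log_2n\rfloor$ labels suffice.

For tests, apply the same argument to the quotients $Y_j/Y_{j-1}$, with the operators acting on the right and time read backwards. There are only countably many exceptional null sets in all. This proves the upper bounds in Theorem 2.

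### 3.2 Finite-Sample Bounds for Smooth Schedules

The constants in the consistency argument depend on the system. For smooth schedules, Lemma 3 gives a bound that holds uniformly over systems.

**Theorem 4.** *Fix a system of rank at most $n$, where $n\ge2$. Let $k=\lfloor\log_2n\rfloor$, $2k+1\le m\le T$, and $\epsilon,\beta\in(0,1)$. Draw one $\delta$-smooth schedule, and put $\tau=\delta\beta/(5184|A|n^4T^6)$. There is an algorithm that uses*

$$N=\tau^{-O(m+k\log m)}\,\epsilon^{-2}$$

*trajectories of length $T$, with at most $2k+1$ labels each, and has the following guarantee. With probability at least $1-\beta$ over the schedule and the data, it estimates every vector $f_p(\cdot\mid a_V)\in\mathbb R^{O^T}$ with $|V|\le m$ to Euclidean error at most $\epsilon$. The constant in the exponent is absolute.*

Taking $m=T$ recovers the fully labeled distribution. The bound involves neither $|O|$ nor any singular value of the system.

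*Proof.* For a pattern $\gamma$, let $D_\gamma=\partial_\gamma\mathbb E_{a\sim p}f(a,\cdot)$. We estimate these vectors in rounds. After round $s$, all patterns of size at most $2k+2^s$ will have error at most $\epsilon_s$. Note that there are at most $(T|A|)^j\le\tau^{-j}$ patterns of size at most $j$.

*Round zero.* For each $|\gamma|\le2k+1$, average the following vector over $N'$ trajectories, where $e_o$ is the indicator vector of the observed sequence:

$$e_o\prod_{(t,b)\in\gamma}\left(\frac{\mathbf 1[a_t=b]}{p_t(b)}-\frac{\mathbf 1[a_t=0]}{p_t(0)}\right).\tag{12}$$

Its mean is $D_\gamma$, and its expected squared norm is at most $(2/\delta)^{2k+1}$. Take $N'=\lceil\tau^{-(4k+3)}\epsilon_0^{-2}\rceil$. By Markov's inequality and a union bound, all errors are at most $\epsilon_0$ with probability at least $1-\beta/2$.

*Later rounds.* Cut the trajectory after time $i$, and arrange $f(a,\cdot)$ as a matrix with future observations indexing rows and past observations indexing columns. By Equation 1 it factors as $F(a_{>i})G(a_{\le i})^{\mathsf T}$, where both factors have $n$ columns. Apply Lemma 3 to both factors at every cut, with failure probability $\beta/(4T)$ each. With probability at least $1-\beta/2$, all its conclusions hold with the present $\tau$.

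Suppose $2k+2^s<|\gamma|\le2k+2^{s+1}$. Choose a cut that splits $\gamma$ into a future part $\alpha$ and a past part $\alpha'$, each of size at most $k+2^s$. Put

$$P=J_FJ_G^{\mathsf T},\qquad P_{\rm fut}=(\partial_\alpha F)J_G^{\mathsf T},\qquad P_{\rm past}=J_F(\partial_{\alpha'}G)^{\mathsf T}.\tag{13a}$$

Lemma 3 gives matrices $C,C'$ of norm at most $c=\tau^{-(k+2^s)}$ such that

$$P_{\rm fut}=CP,\qquad P_{\rm past}=PC',\qquad D_\gamma=CPC'.\tag{13b}$$

Each matrix in Equation 13a consists of at most $\tau^{-2k}$ blocks, and each block is an already estimated derivative of order at most $2k+2^s$. So we know all three matrices to within $\zeta=\tau^{-k}\epsilon_s$.

Let $\widetilde P$ be $\widehat P$ with all singular values at most $\zeta$ removed, and set

$$\widehat D_\gamma=\widehat P_{\rm fut}\,\widetilde P^\dagger\,\widehat P_{\rm past}.\tag{14}$$

This is a regularized skeleton approximation in the sense of [6]. We have $\|\widetilde P-P\|\le2\zeta$ and $\|\widetilde P^\dagger\|\le1/\zeta$, and Weyl's inequality gives $\operatorname{rank}\widetilde P\le n$. Write $\widehat P_{\rm fut}=C\widetilde P+E_1$ and $\widehat P_{\rm past}=\widetilde PC'+E_2$, where $\|E_1\|,\|E_2\|\le3c\zeta$. Then

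$$\widehat D_\gamma-D_\gamma=C(\widetilde P-P)C'+C\widetilde P\widetilde P^\dagger E_2+E_1\widetilde P^\dagger\widetilde PC'+E_1\widetilde P^\dagger E_2.$$

This difference has norm at most $17c^2\zeta$ and rank at most $2n$. Its Frobenius norm is therefore at most $17\sqrt{2n}\,c^2\zeta$, and we may take

$$\epsilon_{s+1}=\tau^{-(3k+1+2^{s+1})}\epsilon_s.$$

After $\bar s=\lceil\log_2m\rceil$ rounds, all patterns of size at most $m$ have error at most $\tau^{-(3k+1)\bar s-4m}\epsilon_0$.

*Reconstruction.* Taylor's formula gives

$$f_p(\cdot\mid a_V)=\sum_\gamma D_\gamma\prod_{(t,b)\in\gamma}\big(\mathbf 1[a_t=b]-p_t(b)\big),\tag{15}$$

where the sum is over patterns with times in $V$. The absolute values of the coefficients sum to at most $3^m$. Choosing $\epsilon_0=\epsilon\,\tau^{(3k+1)\bar s+5m}$ completes the proof, since $N\le\tau^{-(2k+1)}N'$. ∎

## 4. PLANNING IN THE LEARNED MODEL

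Labels are scarce only during learning, since an agent executing a plan knows its own actions. Let a trajectory of length $T$ earn a known reward $\mathcal R(a,o)\in[0,1]$. A deterministic policy $\pi$ determines an action sequence $a^\pi(o)$ for each observation sequence, and its value is

$$\sum_{o\in O^T}f(a^\pi(o),o)\,\mathcal R(a^\pi(o),o).\tag{16}$$

If every $f(a,o)$ is estimated to within $\epsilon$, a policy that maximizes the estimated value is within $2|O|^T\epsilon$ of optimal in the true system. This holds even when some estimates are negative. The label budgets in Theorems 1 and 2 therefore suffice for asymptotically optimal planning at every fixed horizon. For smooth schedules, Theorem 4 with $m=T$ gives a sample bound.

## 5. LOWER BOUNDS

We now construct POMDPs that defeat smaller budgets. Consider a transcript in which the learner sees $o$ and requests the labels $a_V$. Its probability is $\Pr[o,a_V]$ times a factor that depends only on the learner's rule. Consequently, two systems that agree on $\Pr[o,a_V]$ whenever $|V|\le K$ cannot be distinguished with $K$ labels, even adaptively. Throughout, $x_t=\mathbf 1[a_t\ne0]$ and $\bar x_t=\mathbb E\,x_t$.

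### 5.1 Constant Schedules

We adapt the classical obstruction to identifying binomial mixtures [17]. Choose a nonzero function $\chi:A\to[-1,1]$ with mean zero under $p_1$. The hidden state is a number $\lambda\in[0,1]$ that never changes, and action $a$ produces $o\in\{0,1\}$ with probability $(1+(-1)^o\lambda\chi(a))/2$. An unlabeled step looks like a fair coin, so

$$f_p(o_{1:T}\mid a_V)=2^{-T}\,\mathbb E_\lambda\prod_{t\in V}\big(1+(-1)^{o_t}\lambda\chi(a_t)\big).\tag{17}$$

For $0\le j\le2n-1$, give $\lambda=j/(2n-1)$ the weight $2^{2-2n}\binom{2n-1}j$. Let one system use the even $j$ and the other the odd $j$. Each has $n$ states.

The difference of their expectations is a multiple of a finite difference of order $2n-1$. It vanishes on polynomials of lower degree, so $2n-2$ labels cannot separate the systems. It does not vanish on $(1+\lambda\chi(a))^{2n-1}$ when $\chi(a)\ne0$, so the systems differ. This completes the proof of Theorem 1.

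### 5.2 Periodic and Finite-Memory Exploration

Divide the first $r(q+1)$ steps into $r\ge1$ blocks of length $q+1$. For each block, let $\phi$ be its first bit minus its last bit. Let $h\in\{-1,0,1\}$ be the product of these $r$ values. Define two systems $f^+$ and $f^-$ that always emit $0$, with one exception: on the step after the last block, $f^\pm$ emits $1$ if $h=\pm1$.

Each system stores the time, the running sign, and the first bit of the current block. This takes $4q+2$ states per block, and only $2q+1$ in the first. With an emitting state and a sink, the total is at most $r(4q+2)$.

The difference $f^+(a,o)-f^-(a,o)$ is $h$, $-h$ or $0$, according to $o$. With fewer than $r$ labels, some block is entirely unlabeled. Its factor $\phi$ is independent of the other blocks and has mean zero under every schedule of period $q$. The systems are therefore indistinguishable, which gives $\kappa(n,q)\ge\lfloor n/(4q+2)\rfloor$.

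Planning fails as well. Give reward one for observing $1$. Each system has optimal value one, while the two values of any single policy sum to at most one. So every learner has expected loss at least $1/2$ on one of them, with any amount of data.

The obstruction extends to correlated and feedback exploration.

**Proposition 5.** *For each $c$ there is a constant $C(c)$ with the following property. For every $r\ge1$, there are two distinct POMDPs with at most $C(c)r$ states that cannot be distinguished with fewer than $r$ labels under any time-invariant randomized controller with $c$ hidden memory states.*

*Proof.* The Amitsur–Levitzki theorem [2] states that

$$\sum_\sigma\operatorname{sgn}(\sigma)Z_{\sigma(1)}\cdots Z_{\sigma(2c)}=0$$

for all $c\times c$ matrices $Z_1,\ldots,Z_{2c}$, where $\sigma$ ranges over permutations. Choose $2c$ distinct binary words of equal length. Redefine $\phi$ to be $\operatorname{sgn}(\sigma)$ on their concatenation in order $\sigma$, and zero on all other blocks of that length. Build $f^\pm$ as before, now storing the prefix of the current block. The number of states per block depends only on $c$.

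For $x\in\{0,1\}$, let $[G_x]_{s,s'}$ be the probability that the controller in memory state $s$ plays an action with bit $x$ and, on observing $0$, moves to $s'$. The difference in $\Pr[o,a_V]$ between the two systems is either zero or a matrix product with one factor per block. An unlabeled block contributes $\sum_x\phi(x)G_{x_1}G_{x_2}\cdots$, which vanishes by the identity. ∎

### 5.3 Arbitrary Schedules

Let $n\ge4$ and $j=\lfloor\log_2n\rfloor-2$. Take a table $\theta$ indexed by $\{0,1\}^{2j+1}$, with entries in $(0,2^{-j})$. The system reads its first $j+1$ bits $u$. It then selects $v\in\{0,1\}^j$ with probability $\theta_{uv}$, and enters a sink with the remaining probability. It emits $1$ at time $2j+1$ if the next $j$ bits spell $v$. All other observations are $0$.

The probability of emitting $1$ is thus $\theta_{x_1\ldots x_{2j+1}}$. Storing prefixes of $u$, remaining suffixes of $v$, and the sink takes $2^{j+2}-2\le n$ states.

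For any schedule, adding a multiple of $\prod_{t=1}^{2j+1}(x_t-\bar x_t)$ to the table changes no conditional mean with at most $2j$ labels. A learner with that budget is therefore consistent at no more than one point of each line in this direction, and hence only on a null set of tables. By Fubini's theorem, it cannot be consistent for every table under almost every schedule. Thus $\kappa(n,q)\ge2j+1$, which completes the proof of Theorem 2.

The exceptional schedules in that theorem must be allowed to depend on the system. Given any schedule, consider the two systems that emit $1$ at time $r$ with probability $\frac12\pm\frac12\prod_{t\le r}(x_t-\bar x_t)$ and otherwise emit $0$. Each needs only $2r$ states: it multiplies a stored sign at step $t$ by a random sign of mean $x_t-\bar x_t$. Fewer than $r$ labels cannot separate them. So no single schedule serves all systems with fewer than $\lfloor n/2\rfloor$ labels.

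### 5.4 The Cost of a Missing Label

Finally, we show that the sample size in Theorem 4 must be exponential in the number of missing labels. Let $A=O=\{0,1\}$, $n\ge2m$, $\delta\le1/3$ and $\epsilon\le1/4$. Draw each $p_t(1)$ uniformly from $[(1-\delta)/2,(1+\delta)/2]$.

Consider the two systems that emit $1$ at time $m$ with probability $\frac12\pm\epsilon(-1)^{a_1+\cdots+a_m}$ and otherwise emit $0$. They have $2m$ states. Given the first $m$ actions, their observation distributions are more than $2\epsilon$ apart in Euclidean norm, so an $\epsilon$-accurate estimate distinguishes them.

Each unlabeled action shrinks the bias by a factor of at most $\delta$. With $K\le m$ labels, a transcript thus has probability $1\pm u$ times its probability in the unbiased system, where $|u|\le2\epsilon\delta^{m-K}\le1/2$. The Kullback–Leibler divergence per trajectory is at most the $\chi^2$ divergence, which is at most $32\epsilon^2\delta^{2(m-K)}$. By the chain rule and Pinsker's inequality, succeeding with probability $3/4$ on both systems requires

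$$N\ge\frac{1}{64\,\epsilon^2\,\delta^{2(m-K)}}.\tag{18}$$

For example, take $K=2k+1$, $\beta=1/4$, $\delta\le1/(nT)$ and $\max\{2K,\,k\log m\}\le m\le n/2$. In this range Theorem 4 and Equation 18 show that the worst-case sample size is $\delta^{-\Theta(m)}\epsilon^{-2}$.

## 6. CONCLUSIONS

The number of actions that must be recorded to learn a PSR is governed by how exploration varies over time. A fixed action distribution requires exactly $2n-1$ labels, and controllers with a fixed amount of memory require a number linear in $n$. Generic schedules of period $q$ require $\Theta(n/q+\log n)$, which falls to $2\log_2n+O(1)$ once $q\ge n$. For smooth schedules, the logarithmic budget comes with a sample bound that is free of conditioning assumptions.

These results concern information, and we have not tried to make the algorithms efficient: their matrices can be exponentially large. The upper bounds also assume resets and independent actions. We leave open the sharp constant in front of $n/q$, finite-sample bounds for short periods, and whether the base of the exponential in $m$ in Theorem 4 can be made independent of $n$ and $T$.
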